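# A NOTE ON THE DEGREE OF ADAPTIVE ESTIMATORS OF LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We ask what degree a polynomial in white noise data must have in order to estimate a linear functional adaptively. For a symmetric convex space whose modulus is regular with exponent $0<r<1$, the exact asymptotic cost of superefficiency at the origin, at rates slower than parametric, is found for every degree. For estimating a function at a point over regular scales of smoothness classes with $r=0$, we determine when a linear estimator is fully adaptive and when any estimator is. Between the two boundaries the least degree is found up to $o(1)$ in the exponent, and it exceeds every power of the logarithm of the inverse noise level.

## 1. Introduction

Consider estimating a linear functional $Lf$ under squared error loss in the white noise model
$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad -1/2\le t\le 1/2. \tag{1}$$
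Over a convex parameter space $\mathcal F$ the difficulty of the problem is measured by the modulus of continuity
$$\omega(\varepsilon)=\sup\{|Lf_1-Lf_2|:\|f_1-f_2\|\le\varepsilon,\ f_1,f_2\in\mathcal F\}, \tag{2}$$
where $\|\cdot\|$ is the $L_2$ norm, and affine estimators are nearly minimax. See Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994).

Cai and Low (2003) call the modulus *regular with exponent $r$* if $\omega(C\varepsilon)/\omega(\varepsilon)\to C^r$ as $\varepsilon\to0$ for every $C>0$. They proved that if $\mathcal F$ is closed and convex and $r=0$, then the minimax risk is
$$\tfrac14\omega^2(2\sigma)(1+o(1)). \tag{3}$$
They also showed that a single local average, with a nonrandom bandwidth, attains (3) for $Lf=f(0)$ over a whole scale of classes with logarithmic smoothness. Adaptation in this example is free in two senses. It costs nothing in risk, and it requires no nonlinearity.

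The cost in risk has been studied in detail. Lower bounds are due to Lepski (1990), Efromovich and Low (1994) and Brown and Low (1996), and Cai and Low (2005) found its order for any two intersecting convex spaces. Exact constants for classical smoothness classes appear in Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). Less is known about the need for nonlinearity. In density deconvolution with rates of the type $\exp(-c(\ln n)^\beta)$, Butucea and Tsybakov (2008) showed that a nonrandom bandwidth is exactly adaptive when $\beta<1/2$, while at $\beta=1/2$ their upper bound loses a constant factor. We know of no lower bound saying how nonlinear an adaptive estimator of a linear functional must be.

We shall measure nonlinearity by degree, as Schramm and Wein (2022) do in high-dimensional recovery problems. An estimator has *degree at most $D$* if it is a polynomial of total degree at most $D$ in finitely many integrals $\int\phi_i\,dY$, $\phi_i\in L_2$. The polynomial and the functions $\phi_i$ may depend on $\sigma$ in any way. Estimators of degree one are affine.

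Section 2 treats an arbitrary linear functional over a symmetric convex space whose modulus is regular with $0<r<1$. Suppose that the risk at the origin must be at most $v^2$, where $\sigma\ll v\ll\omega(\sigma)$. Let $R_D$ be the least maximum risk that is then possible with degree at most $D$, and let $R_\infty$ be the same quantity for unrestricted estimators. We prove that, uniformly in $D$,
$$R_D=\max\{R_1/D_*^2,\ R_\infty\}(1+o(1)), \tag{4}$$
where $D_*$ is the largest odd integer not exceeding $D$. Both $R_1$ and $R_\infty$ are evaluated in terms of the modulus. Thus quadratic estimators gain nothing over affine ones, cubic estimators divide the risk by 9, and quintic estimators divide it by 25.

Section 3 shows how far the example of Cai and Low (2003) extends. We estimate $f(0)$ over the classes
$$|f(x)-f(0)|\le M\exp\{-\lambda g(\ln(1/|x|))\},\qquad a\le\lambda\le b,\quad M>0,$$
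where $0<a<b$, $g$ increases to infinity, and $g'$ is regularly varying and tends to zero. One affine estimator attains all the asymptotic minimax risks if and only if $g(x)g'(x)\to0$. Some estimator does so if and only if $g'(x)\ln x\to0$. At the first boundary the necessary degree jumps.

| $g(x)$ for large $x$ | Least degree of a fully adaptive estimator |
|---|---|
| $\ln x$, or $x^\beta$ with $0<\beta<1/2$ | $1$ |
| $x^\beta$ with $1/2\le\beta<1$ | $\exp\{(b-a+o(1))(\ln\sigma^{-2})^\beta\}$ |
| $x/\ln x$ | no estimator is fully adaptive |

For the Hölder scale $g(x)=x$, the least degree that attains the usual adaptive rates is $n^{(b-a)/(2b+1)+o(1)}$, where $n=\sigma^{-2}$. These results concern algebraic form and not computing time, since Lepski's method is fast.

## 2. Minimax theory for polynomial estimators

In this section $\mathcal F$ is convex and symmetric about zero. Put
$$\Omega(\varepsilon)=\tfrac12\omega(2\varepsilon)=\sup\{Lf:f\in\mathcal F,\ \|f\|\le\varepsilon\},\qquad B(s)=\sup_{\varepsilon>0}\{\Omega(\varepsilon)-s\varepsilon/\sigma\}.$$
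The function $\Omega$ is concave and nondecreasing, and we assume that it is positive and finite. For a random variable $U$ write $\|U\|_q=(E|U|^q)^{1/q}$. Limits are taken as $\sigma\to0$ unless stated otherwise, and $x\ll y$ means $x/y\to0$. The letters $c$ and $C$ denote positive constants that do not depend on $\sigma$.

If $B(s)<\infty$, there is a linear estimator $T(s)$ with
$$\operatorname{Var}T(s)\le s^2,\qquad \sup_{f\in\mathcal F}|E_fT(s)-Lf|\le B(s). \tag{5}$$
See Low (1995). To obtain it, separate the convex set $\{(f,Lf):f\in\mathcal F\}$ from the open convex set $\{(f,y):y>B(s)+s\|f\|/\sigma\}$. This gives $\phi$ with $\|\phi\|\le s/\sigma$ and $Lf-\langle\phi,f\rangle\le B(s)$ on $\mathcal F$. By symmetry $T(s)=\int\phi\,dY$ satisfies (5).

We shall use two inequalities of Bernstein [DeVore and Lorentz (1993), Chapter 4]. Let $p(z)=\sum p_kz^k$ have degree at most $d\ge1$, with $|p|\le1$ on $[-1,1]$. Then $|p'(0)|\le d$, and $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$ for complex $z$. Since $|z|+\sqrt{1+|z|^2}\le e^{|z|}$, these and Cauchy's estimate on $|z|=1/d$ give
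$$|p_1|\le d,\qquad |p(z)|\le e^{d|z|},\qquad |p_k|\le e\,d^k. \tag{6}$$

### 2.1. Bias variance trade-offs

Low (1995) showed that the maximum bias is at least $B(v)$ if the variance is at most $v^2$ everywhere. For polynomial estimators a bound on the variance at a single point already restricts the bias.

**THEOREM 1.** *Let $\mathcal F$ be convex and symmetric. If $\delta$ has degree at most $D\ge1$ and $\operatorname{Var}_0\delta\le v^2$, then*
$$\sup_{f\in\mathcal F}|E_f\delta-Lf|\ge B(v)/D_*. \tag{7}$$

PROOF. Fix $f\in\mathcal F$ and put $u=\|f\|/\sigma$. The function $m(t)=E_{tf}\delta=\sum m_kt^k$ is a polynomial of degree at most $D$. The likelihood ratio of $tf$ to $0$ is
$$\exp(tuZ-t^2u^2/2)=\sum_k(tu)^k\mathrm{He}_k(Z)/k!,$$
where $Z$ is standard normal under $P_0$ and $\mathrm{He}_k$ is the $k$th Hermite polynomial. The Cauchy–Schwarz inequality gives
$$|m_k|\le(\operatorname{Var}_0\delta)^{1/2}u^k/\sqrt{k!},\qquad k\ge1. \tag{8}$$

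Let $\beta$ be the left side of (7). The odd part of $m(t)-tLf$ has degree at most $D_*$ and is bounded by $\beta$ on $[-1,1]$. By (6) and (8),
$$D_*\beta\ge|Lf-m_1|\ge Lf-v\|f\|/\sigma.$$
Now take the supremum over $f$. □

Bounding a degree by passing to one variable and applying a derivative inequality is a familiar device in complexity theory. See Nisan and Szegedy (1994).

### 2.2. Polynomial cutoffs

For odd $m$ let $S_m$ be the polynomial of degree $m$ which equals $\sin(m\arcsin(x/m))$ on $[-m,m]$. It is a rescaled Chebyshev polynomial, and
$$|S_m(x)|\le\min(1,|x|),\qquad |x-S_m(x)|\le|x|^3/2,\qquad |x|\le m. \tag{9}$$
Indeed, if $x=m\sin\theta$, then $S_m(x)/x=m^{-1}\sum_{|j|<m/2}\cos2j\theta$, and $1-\cos2j\theta\le2j^2\sin^2\theta\le x^2/2$.

The next lemma supplies a polynomial substitute for the indicator of $[-\tau,\tau]$. It uses the standard device of amplification by a binomial tail.

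**LEMMA 1.** *Let $0<\eta\le1$ and $A,\tau,s>0$, and let $k\ge1$ be an integer with $ks^2\le\tau^2$. There are a polynomial $\chi$ of degree at most $C_\eta k(1+A/\tau)$ and a function $\bar\chi:\mathbb R\to[0,1]$ such that, for all $x$,*
$$|x|\bar\chi(x)\le(1+\eta)\tau,\qquad 1-\bar\chi(x)\le(x/\tau)^{2k}, \tag{10}$$
*and, for every normal $X$ with $|EX|\le A$ and $\operatorname{Var}X\le s^2$,*
$$\|(1+|X|/\tau)(\chi(X)-\bar\chi(X))\|_4\le\exp\{-(\tau+A)^2/s^2\}. \tag{11}$$
*The constant $C_\eta$ depends only on $\eta$.*

PROOF. By scaling take $\tau=1$, so that $s\le1$. Let $m$ be the least odd integer exceeding $C'_\eta(1+A)$, where the large constant $C'_\eta$ is chosen last. Put $\varphi(x)=(S_m(x)/x)^2$. By (9), on $[-m,m]$,
$$0\le\varphi(x)\le\min(1,x^{-2}),\qquad 1-\varphi(x)\le x^2.$$
As $m\to\infty$, $\varphi$ converges uniformly on $[-2,2]$ to $(\sin x/x)^2$. This limit decreases strictly on $[0,2]$ and exceeds $1/4$ at $x=1$. Hence there are $p\in(0,1)$ and $c>0$, depending only on $\eta$, such that for large $m$ we have $\varphi\ge p+c$ when $|x|\le1$ and $\varphi\le p-c$ when $1+\eta\le|x|\le m$.

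Let $N=N_\eta k$ for a large integer $N_\eta$, and define
$$\chi=\sum_{j\ge Np}\binom Nj\varphi^j(1-\varphi)^{N-j},\qquad \bar\chi=\chi\,1_{[-m,m]}.$$
The degree of $\chi$ is at most $2mN$.

For $1+\eta\le|x|\le m$, the inequalities of Hoeffding and Markov give $\chi\le e^{-2Nc^2}$ and $\chi\le1/(px^2)$. Thus $|x|\chi\le e^{-Nc^2}p^{-1/2}\le1$. For $|x|\le1$, Hoeffding's inequality and a union bound give
$$1-\chi\le e^{-2Nc^2},\qquad 1-\chi\le2^N|x|^{2N(1-p)}.$$
Take the geometric mean of these bounds with weights $1-t$ and $t$, where $t\ln2=2c^2(1-t)$. This yields $1-\chi\le|x|^{2tN(1-p)}\le x^{2k}$ for large $N_\eta$. The remaining cases of (10) are immediate.

For (11) write $U=X-EX$, and let $Z$ be the standardized version of $U$. If $|X|>m$, then $|U|\ge|X|/2\ge m/2$. On this event (6) gives
$$(1+|X|)^4\chi^4(X)\le e^{12N|X|}\le e^{24N|U|}\le e^{U^2/(4s^2)}\le e^{Z^2/4},$$
provided $m\ge192N_\eta$, since $Ns^2\le N_\eta$. The fourth power of the left side of (11) is therefore at most
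$$Ee^{Z^2/4}1\{|Z|\ge m/(2s)\}\le\sqrt2\,e^{-m^2/(16s^2)}.$$
This proves (11) when $m\ge9(1+A)$. □

### 2.3. The exact constrained risk

Let $\mathcal G$ be a second parameter space containing $0$. For $D\in\{1,2,\dots,\infty\}$ define
$$R_D=\inf\Big\{\sup_{\mathcal F}E_f(\delta-Lf)^2:\ \deg\delta\le D,\ \ \sup_{\mathcal G}E_f(\delta-Lf)^2\le v^2\Big\}.$$
When $D=\infty$ all estimators are allowed and $D_*=\infty$. We assume that the estimators in (5) can be chosen so that
$$\sup_{v/2\le s\le\Omega(\sigma)}\ \sup_{f\in\mathcal G}|E_fT(s)-Lf|=o(v). \tag{12}$$
This always holds for $\mathcal G=\{0\}$. A smoothness class satisfying (12) is given in Section 3.

**THEOREM 2.** *Let $\mathcal F$ be convex and symmetric, with a modulus that is regular with exponent $0<r<1$. Suppose that $v/\sigma\to\infty$, that $K=\Omega(\sigma)/v\to\infty$ and that (12) holds. Then, however $D$ depends on $\sigma$,*
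$$R_D=\max\Big\{\frac{B^2(v)}{D_*^2},\ \Omega^2\big(2\sigma\sqrt{\ln K}\big)\Big\}(1+o(1)). \tag{13}$$

PROOF. Write
$$\Lambda=\Omega(2\sigma\sqrt{\ln K}),\qquad \Gamma=\max\{B(v)/D_*,\Lambda\},\qquad \kappa=r/(1-r).$$

We begin with some consequences of regularity. Let $\Omega'(\varepsilon)$ be any supergradient. Bounding it by the difference quotients at $(1\pm t)\varepsilon$ shows that $\varepsilon\Omega'(\varepsilon)/\Omega(\varepsilon)\to r$ as $\varepsilon\to0$. When $s/\sigma\to\infty$, the supremum defining $B(s)$ is attained at a point $\varepsilon\to0$ with $s=\sigma\Omega'(\varepsilon)$. The convex function $B$ has derivative $-\varepsilon/\sigma$ wherever it is differentiable, so $-sB'(s)/B(s)\to\kappa$. Hence
$$B(ts)=t^{-\kappa+o(1)}B(s)\quad\text{uniformly in }t\ge1,\ s\ge v/2. \tag{14}$$
Concavity and regularity also give $c\,\Omega(\sigma)\le B(\Omega(\sigma))\le\Omega(\sigma)$. Using (14), and the monotonicity of $\Omega(\varepsilon)$ and $\Omega(\varepsilon)/\varepsilon$, we obtain
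$$B(v)=\Omega(\sigma)K^{\kappa+o(1)},\qquad \Omega(\sigma)\ll\Lambda\ll\Omega(\sigma)\sqrt{\ln K}. \tag{15}$$

*Lower bound.* By Theorem 1 it suffices to show that $R_\infty\ge\Lambda^2(1+o(1))$. Fix a small $\eta>0$. By concavity there is $f\in\mathcal F$ with $\|f\|\le2(1-\eta)\sigma\sqrt{\ln K}$ and $Lf\ge(1-2\eta)\Lambda$. If $E_0\delta^2\le v^2$, then $P_0(|\delta|>\Omega(\sigma))\le K^{-2}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$P_f(|\delta|>\Omega(\sigma))\le\Phi\big(\Phi^{-1}(K^{-2})+2(1-\eta)\sqrt{\ln K}\big)\to0.$$
By (15) the risk at $f$ is at least $(1-2\eta)^2\Lambda^2(1+o(1))$.

*Construction.* We may assume that $D\le B(v)/\Omega(\sigma)$. Indeed, by (15), replacing a larger $D$ by the integer part of this ratio leaves $\Gamma=\Lambda$ for small $\sigma$. Fix a small $\eta>0$ and put
$$\gamma=\eta^{2/r}/8,\qquad \varepsilon_2=2\sigma\sqrt{\ln K},\qquad \varepsilon_3=\eta^{1/r}\varepsilon_2,$$
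$$s_0=(1-\eta)v,\qquad s_1=vK^\gamma,\qquad s_2=\sigma\Omega'(\varepsilon_2),\qquad s_3=\sigma\Omega'(\varepsilon_3).$$
Note that $\varepsilon_2\to0$, since eventually $K\le1/\sigma$. For small $\sigma$,
$$2s_2\sqrt{\ln K}\sim r\Lambda,\quad s_3\sim\eta^{1-1/r}s_2,\quad B(s_2)+2s_2\sqrt{\ln K}=\Lambda,\quad B(s_3)\le\eta\Lambda. \tag{16}$$
In particular $v\ll s_1\ll s_2\le s_3\ll\Omega(\sigma)$. Let $T_j=T(s_j)$ and
$$X_1=T_1-T_0,\qquad X_2=T_2-T_1,\qquad X_3=T_3-T_1.$$
The standard deviation of $X_j$ is at most $s_j(1+o(1))$. On $\mathcal F\cup\mathcal G$ we have $|EX_1|\le(1+\eta/2)B(s_0)$ and $|EX_2|,|EX_3|\le2B(s_1)$.

Call $D$ small if $D\le K^{\gamma\kappa/2}$ and large otherwise. Let $d=D_*$ if $D$ is small, and let $d$ be the largest odd integer not exceeding $(1-\eta)D$ if $D$ is large. Put
$$\tau_1=(1+\eta)B(s_0)/d,\qquad S=\tau_1S_d(X_1/\tau_1),\qquad \bar S=S\,1\{|X_1|\le d\tau_1\}.$$
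Then $\Omega(\sigma)\le\tau_1\le(1+O(\eta))\Gamma$. For small $D$ the estimator is
$$\delta=T_1-S. \tag{17}$$

For large $D$ apply Lemma 1 for $j=2,3$, with $A=2B(s_1)+\Gamma\ln K$, $s=s_j+s_1$ and
$$\tau_2=2(1+\eta)s_2\sqrt{\ln K}\,\Gamma/\Lambda,\quad k_2=\lceil\ln K\rceil,\qquad \tau_3=\eta\Gamma,\quad k_3=\lceil\gamma\ln K\rceil.$$
The hypothesis of the lemma holds by (16). Write $\chi_j$ and $\bar\chi_j$ for the resulting functions evaluated at $X_j$, and set
$$\begin{aligned}\delta&=\chi_3(T_1-S)+(1-\chi_3)(T_2-X_2\chi_2)\\&=T_1-\chi_3S+(1-\chi_3)X_2(1-\chi_2).\end{aligned} \tag{18}$$
Thus $\chi_3$ switches between (17) and a thresholding estimator. Since $\tau_j\ge c\Gamma\ge cB(v)/D$, (14) shows that both cutoffs have degree at most
$$C\ln K\,(\ln K+DK^{-\gamma\kappa+o(1)})=o(D).$$
Hence $\deg\delta\le D$ for small $\sigma$.

*Truncation.* Let $\bar\delta$ be obtained by replacing $S,\chi_2,\chi_3$ by $\bar S,\bar\chi_2,\bar\chi_3$. We claim that $\|\delta-\bar\delta\|_2=o(v)$ uniformly on $\mathcal F\cup\mathcal G$.

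Put $U=X_1-EX_1$. On the event $|X_1|>d\tau_1$ we have $|U|\ge\eta|X_1|/4\ge\eta\tau_1/4$, and (6) gives $|S|\le\tau_1\exp\{4|U|/(\eta\tau_1)\}$. The standard deviation of $U/\tau_1$ is at most $2K^{\gamma-1}$. The Cauchy–Schwarz inequality therefore yields $\|S-\bar S\|_4\le C\tau_1e^{-cK}$.

The right side of (11) is at most $e^{-\ln^2K}$ for both cutoffs. By (15), the $\tau_j$ and $\|X_2\|_4$ are at most $vK^C$. The claim follows from (17), or from Hölder's inequality applied to the second line of (18).

*Risk over $\mathcal F$.* If $D$ is small, then $B(s_1)=o(B(v)/D)$ by (14), and
$$\|\bar\delta-Lf\|_2\le B(s_1)+s_1+\tau_1\le(1+O(\eta))\Gamma.$$
If $D$ is large, write
$$\bar\delta-Lf=\bar\chi_3(T_3-Lf-X_3-\bar S)+(1-\bar\chi_3)(T_2-Lf-X_2\bar\chi_2).$$
Since $0\le\bar\chi_3\le1$, (10) and (16) give
$$\begin{aligned}\|\bar\delta-Lf\|_2&\le\max\{\tau_1,\ B(s_2)+(1+\eta)\tau_2\}+B(s_3)+2\tau_3+s_2+s_3\\&\le(1+O(\eta))\Gamma.\end{aligned}$$

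*Risk over $\mathcal G$.* Here every $EX_j$ is $O(v)$. For large $D$,
$$\bar\delta-T_0=(X_1-\bar S)+(1-\bar\chi_3)\bar S+(1-\bar\chi_3)X_2(1-\bar\chi_2), \tag{19}$$
and for small $D$ only the first term is present. By (9), $|X_1-\bar S|\le|X_1|^3/\tau_1^2$. The first term thus has $L_2$ norm at most $CvK^{3\gamma-2}=o(v)$.

A standard normal variable satisfies $\|Z\|_q\sim(q/e)^{1/2}$ as $q\to\infty$. So, by (16), for small $\sigma$,
$$\|X_3\|_{8k_3}\le\tau_3/e,\qquad \|X_2\|_{4k_2+2}\le\min\{\Lambda,\ e^{-1/2}\tau_2/(1+\eta/2)\}.$$
The first of these bounds and (10) give $\|1-\bar\chi_3\|_4\le K^{-2\gamma}$. Since $|\bar S|\le|X_1|$, the second term of (19) has norm at most $CK^{-2\gamma}s_1=o(v)$. By (10) and (15), the third term has norm at most
$$\|X_2\|_{4k_2+2}^{2k_2+1}\,\tau_2^{-2k_2}\le\Lambda K^{-1}(1+\eta/2)^{-2\ln K}=o(v).$$

Thus $\|\delta-T_0\|_2=o(v)$. By (12) the risk of $\delta$ over $\mathcal G$ is at most $(1-\eta)^2v^2(1+o(1))$, which is eventually below $v^2$. As $\eta$ is arbitrary, (13) follows. □

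REMARK 1. By (15), the cases $D=1$ and $D=\infty$ of (13) are $R_1\sim B^2(v)$ and $R_\infty\sim\Lambda^2$. This gives (4). The degree needed to match unrestricted estimators is $K^{r/(1-r)+o(1)}$.

REMARK 2. Suppose that the left side of (12) is only known to be at most $v/2$. The same proof with $s_0=v/2$ shows that (13) holds up to a constant factor.

## 3. Examples

From now on $Lf=f(0)$. We first apply Theorem 2 to
$$\mathcal F=\{f:|f(x)-f(0)|\le M|x|^\alpha\},$$
with $\mathcal G$ a class of the same form and exponent $\alpha'>\alpha>0$.

Let $f_h(x)=M(h^\alpha-|x|^\alpha)_+$, $h\le1/2$. The estimator $\int f_h\,dY/\int f_h$ has variance $s^2=(\alpha+1)\sigma^2/((2\alpha+1)h)$. Its maximum bias over $\mathcal F$ is
$$Mh^\alpha/(2\alpha+1)=f_h(0)-s\|f_h\|/\sigma\le B(s),$$
and Theorem 1 shows that equality holds. It may therefore serve as $T(s)$, and $\Omega(\|f_h\|)=Mh^\alpha$. Its bias over $\mathcal G$ is $O((\sigma/s)^{2\alpha'})$. Hence, if $\sigma^{2\alpha'/(2\alpha'+1)}\ll v\ll\sigma^{2\alpha/(2\alpha+1)}$, then (12) holds and
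$$R_D^{1/2}\sim\max\bigg\{\frac{M}{(2\alpha+1)D_*}\Big(\frac{(\alpha+1)\sigma^2}{(2\alpha+1)v^2}\Big)^{\alpha},\ M^{\frac1{2\alpha+1}}\Big(\frac{(\alpha+1)(2\alpha+1)\sigma^2\ln K}{\alpha^2}\Big)^{\frac\alpha{2\alpha+1}}\bigg\}.$$

If instead $v=C\sigma^{2\alpha'/(2\alpha'+1)}$ with $C$ large, the constraint is rate optimality over $\mathcal G$. With $n=\sigma^{-2}$, Remark 2 gives
$$R_D\asymp D^{-2}n^{-2\alpha/(2\alpha'+1)}+(\ln n/n)^{2\alpha/(2\alpha+1)}. \tag{20}$$
For $\alpha=1$ and $\alpha'=2$, the least degree attaining the usual adaptive rate has exact order $n^{2/15}(\ln n)^{-1/3}$.

We now turn to whole scales of classes. Let $g$ be continuously differentiable on $(0,\infty)$, with $g'>0$, $g(x)\to\infty$ and $g'$ regularly varying at infinity. Assume that either $g'(x)\to0$ or $g(x)=x$. For $\lambda,M>0$ put $w_\lambda(0)=0$ and
$$w_\lambda(h)=e^{-\lambda g(\ln(1/h))},\qquad \mathcal F(\lambda,M)=\{f:|f(x)-f(0)|\le Mw_\lambda(|x|)\}.$$
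Let $\ell=\ln\sigma^{-2}$, let $h_\lambda$ solve $hw_\lambda^2(h)=\sigma^2$, and put $\rho_\lambda=w_\lambda(h_\lambda)$. Fix $0<a<b$ and define
$$\Delta=w_a(h_b)/w_b(h_b). \tag{21}$$

By Karamata's theorem $g$ is regularly varying and $xg'(x)=O(g(x))$. See Bingham, Goldie and Teugels (1987), Chapter 1. If $g'\to0$, then $\ln(1/h_\lambda)\sim\ell$, and the uniform convergence theorem gives
$$w_\lambda(h)=\rho_\lambda(h/h_\lambda)^{(\lambda+o(1))g'(\ell)}\quad\text{whenever }\ln(1/h)\sim\ell. \tag{22}$$
If $g(x)=x$, the formula in (22) holds for all $h$. In both cases
$$\ln\Delta\asymp g(\ell),\qquad \ln(\rho_\lambda/\rho_b)\asymp g(\ell)\quad\text{for fixed }\lambda<b. \tag{23}$$
The lower bounds will use the following members of $\mathcal F(\lambda,M)$:
$$f_h(x)=M(w_\lambda(h)-w_\lambda(|x|))_+,\qquad \|f_h\|\le Mw_\lambda(h)\sqrt{2h}. \tag{24}$$

### 3.1. Scales of classes: bounds on the degree

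The lower bound involves three classes. Good performance over the roughest class makes the high-order terms of $E_{tf}\delta$ small. Good performance at the origin makes the low-order terms small. The estimator is then biased over an intermediate class.

**PROPOSITION 1.** *Let $\sigma\to0$ along a sequence on which $g(\ell)g'(\ell)$ is bounded away from zero. Fix $0<\eta<1/2$ and put $\lambda=b-\eta(b-a)$. Suppose that $\delta$ has degree at most $\Delta^{1-2\eta}$, that its maximum risk over $\mathcal F(a,1)$ is at most $\ell^C\rho_a^2$ and that $E_0\delta^2\le\ell^C\rho_b^2$. Then, for some $c>0$,*
$$\sup_{\mathcal F(\lambda,1)}|E_f\delta-f(0)|\ge(1-o(1))\,\rho_\lambda\,e^{cg(\ell)g'(\ell)}.$$

PROOF. Let $q=\lceil2/\eta\rceil$ and $\theta=1/(q(1+2b))$, and put
$$K=\rho_\lambda/\rho_b,\qquad h=h_\lambda K^\theta,\qquad H=w_a(h)/w_\lambda(h).$$
Since $h_b=K^2h_\lambda$, we have $h_a\le h_\lambda\le h\le h_b$. Therefore $H\ge\Delta^{1-\eta}$, and the degree of $\delta$ is at most $H^{1-\eta}$. Also $g^2(\ell)\ge c\ell g(\ell)g'(\ell)\ge c\ell$. By (23), $H$ and $K$ exceed every power of $\ell$.

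Take $f=f_h$ in (24) with $M=1$, and let $m(t)=E_{tf}\delta=\sum m_kt^k$. The ratio $w_a/w_\lambda$ is decreasing, so $tf\in\mathcal F(a,1)$ for $|t|\le H$. Since $\rho_a\le w_a(h)=Hw_\lambda(h)$, it follows that $|m(t)|\le2\ell^CHw_\lambda(h)$ on $[-H,H]$. By (6),
$$\sum_{k>q}|m_k|\le2e\,\ell^Cw_\lambda(h)\sum_{k>q}H^{1-\eta k}=o(w_\lambda(h)).$$

Next, $g'\le1$ at large arguments, so (24) gives $\|f\|/\sigma\le\sqrt2K^{\theta(1/2+b)}=\sqrt2K^{1/(2q)}$. By (8) and $m_0^2\le E_0\delta^2$,
$$\sum_{k\le q}|m_k|\le C\ell^C\rho_bK^{1/2}=o(\rho_\lambda).$$
Thus $E_f\delta=o(w_\lambda(h))$, whereas $f(0)=w_\lambda(h)$. The result follows from (22) and (23). □

The upper bound is a polynomial version of the method of Lepski (1990).

**PROPOSITION 2.** *There is an estimator $\delta$ of degree at most $\ell^C\Delta$ such that, for each fixed $\lambda\in[a,b]$ and $M>0$, uniformly in $\sigma^2\le h\le\ell^2h_b$,*
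$$\sup_{\mathcal F(\lambda,M)}\|\delta-f(0)\|_2\le(1+o(1))Mw_\lambda(h)+C\sigma(\ell/h)^{1/2}. \tag{25}$$

PROOF. Let $k=\lceil\ell\rceil$. For $0\le j\le k$ put
$$H_j=4^{-j}\ell^2h_b,\quad s_j=\sigma/\sqrt{H_j}=2^j\rho_b/\ell,\quad \tau_j=12\sqrt k\,s_j,\quad T_j=\frac1{2H_j}\int_{-H_j}^{H_j}dY.$$
Since $\operatorname{Cov}(T_i,T_j)=s_i^2/2$ for $i\le j$, the differences $X_j=T_j-T_{j-1}$ are independent, with variances at most $s_j^2$. For small $\sigma$ their means over $\mathcal F(\lambda,M)$ are bounded by $A=\ell w_a(H_0)$.

Apply Lemma 1 with $\eta=1$ and $A,\tau_j,s_j,k$, and write $\chi_j,\bar\chi_j$ for the resulting functions evaluated at $X_j$. Define
$$\delta_0=T_0,\qquad \delta_j=\chi_j\delta_{j-1}+(1-\chi_j)T_j,\qquad \delta=\delta_k,$$
and define $\bar\delta_j$ in the same way from the $\bar\chi_j$. Since $w_a(H_0)\le\ell^{2a}w_a(h_b)$, the degree of $\delta$ is at most $1+\sum_jCk(1+A/\tau_j)\le\ell^C\Delta$.

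By induction,
$$\delta_j-T_j=-\sum_{i=1}^jX_i\chi_i\chi_{i+1}\cdots\chi_j,$$
and the same identity holds with bars. Hence $|\bar\delta_j-T_j|\le4\tau_j$ by (10). By independence and (11),
$$\|\delta_k-\bar\delta_k\|_2\le4\tau_k\{(1+e^{-144k})^k-1\}\le\tau_0.$$

Since $H_k\le\sigma^2$, there is an index $i$ with $h/4<H_i\le h$. Put $V=Mw_\lambda(h)$, which bounds the bias of $T_j$ for all $j\ge i$. Let $m$ be the largest $j\in[i,k]$ with $\tau_j\le8V$, or $m=i$ if there is none. As $\bar\delta_m$ is a convex combination of $\bar\delta_i,T_{i+1},\dots,T_m$,
$$\|\bar\delta_m-f(0)\|_2\le V+4\tau_i+\sum_{j=i}^ms_j\le(1+2k^{-1/2})V+6\tau_i.$$

For $j>m$ we have $|EX_j|\le2V\le\tau_j/4$, so $\|X_j\|_{8k}\le\tau_j/4+\sqrt{8k}\,s_j\le\tau_j/2$. By (10), $\|1-\bar\chi_j\|_4\le4^{-k}$. In the identity
$$\bar\delta_j-\bar\delta_{j-1}=(1-\bar\chi_j)(X_j+T_{j-1}-\bar\delta_{j-1})$$
the last factor has $L_4$ norm at most $3\tau_j$. Therefore $\|\bar\delta_k-\bar\delta_m\|_2\le6\cdot4^{-k}\tau_k\le\tau_0$. Adding the three bounds and using $\tau_0\le\tau_i\le24\sigma(k/h)^{1/2}$ gives (25). □

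### 3.2. Scales of classes: adaptation

Suppose first that $g'\to0$. Over $\mathcal F(\lambda,M)$, local averaging gives $\Omega(\varepsilon)\le Mw_\lambda(h)+\varepsilon/\sqrt{2h}$, while (24) gives $\Omega(\varepsilon)\ge Mw_\lambda(h)$ if $Mw_\lambda(h)\sqrt{2h}\le\varepsilon$. Take $h$ to be a large multiple of $h_\lambda$ in the first bound and a small multiple in the second. By (22), $\Omega(C\sigma)\sim M\rho_\lambda$ for every $C>0$. The modulus is thus regular with exponent $0$, and by (3) the minimax risk is $M^2\rho_\lambda^2(1+o(1))$.

Call an estimator *fully adaptive* if its maximum risk over $\mathcal F(\lambda,M)$ is $M^2\rho_\lambda^2(1+o(1))$ for every fixed $\lambda\in[a,b]$ and $M>0$.

**THEOREM 3.** *Let $0<a<b$, and let $g$ be as above with $g'(x)\to0$ as $x\to\infty$.*

(i) *A fully adaptive affine estimator exists if and only if $g(x)g'(x)\to0$.*

(ii) *A fully adaptive estimator exists if and only if $g'(x)\ln x\to0$.*

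(iii) *Suppose that $\liminf g(x)g'(x)>0$ and $g'(x)\ln x\to0$. Then there is a fully adaptive polynomial estimator of degree at most $\exp\{(b-a+o(1))g(\ell)\}$, and every fully adaptive polynomial estimator has degree at least $\exp\{(b-a-o(1))g(\ell)\}$.*

PROOF. (i) Suppose that $gg'\to0$, and put $u=(g(\ell)/g'(\ell))^{1/2}$. Then $u\gg g(\ell)$ and $ug'(\ell)\to0$. Moreover $g(x)=o(\sqrt x)$, and the index of $g'$ is at least $-1$ because $g\to\infty$. Hence $u=o(\ell)$.

Take the local average over $[-h,h]$ with $h=\sigma^2e^u$. Its variance is $e^{-u}/2=o(\rho_\lambda^2)$. Since $1\le h/h_\lambda\le e^u$, (22) bounds its bias by $M\rho_\lambda(1+o(1))$. It is therefore fully adaptive. If $gg'$ does not tend to zero, Proposition 1, applied along a suitable sequence, excludes every affine estimator.

(ii) If $g'(x)\ln x\to0$, take $h=h_\lambda\ell\ln\ell$ in (25). The second term is $o(\rho_\lambda)$, and by (22) the first is $M\rho_\lambda(1+o(1))$.

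Conversely, suppose that $g'(x)\ln x$ does not tend to zero. Then $g'$ has index $0$, so $\ln g(\ell)\sim\ln\ell$. Let $\delta$ satisfy $E_0\delta^2=O(\rho_b^2)$, as a fully adaptive estimator must. Fix $\lambda\in[a,b)$ and $0<\eta<1$. Put $K=\rho_\lambda/\rho_b$, and take $f=f_h$ in (24) with $h=h_\lambda(\ln K)^{1-\eta}$. By (22), $\|f\|^2/\sigma^2=o(\ln K)$. As in Brown and Low (1996), the Cauchy–Schwarz inequality gives
$$|E_f\delta|\le(E_0\delta^2)^{1/2}e^{\|f\|^2/(2\sigma^2)}=o(\rho_\lambda).$$
By (22) and (23), the absolute bias at $f$ is at least
$$(1-o(1))M\rho_\lambda\exp\{(1-\eta)(\lambda+o(1))g'(\ell)\ln\ell\}. \tag{26}$$
Hence $\delta$ is not fully adaptive.

(iii) Here $\ln\Delta\sim(b-a)g(\ell)$ and $g(\ell)\ge c\sqrt\ell$. The fully adaptive estimator used in (ii) therefore has degree at most $\ell^C\Delta=\Delta^{1+o(1)}$. By Proposition 1, no fully adaptive estimator has degree at most $\Delta^{1-2\eta}$ along any sequence, for any fixed $0<\eta<1/2$. □

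The same two propositions apply to the Hölder scale.

**THEOREM 4.** *Let $g(x)=x$, $0<a<b$ and $n=\sigma^{-2}$. There is an estimator of degree at most $n^{(b-a)/(2b+1)+o(1)}$ whose maximum risk over $\mathcal F(\lambda,M)$ is $O((\ln n/n)^{2\lambda/(2\lambda+1)})$ for every fixed $\lambda\in[a,b]$ and $M>0$. Every polynomial estimator that attains these rates, even up to powers of $\ln n$, has degree at least $n^{(b-a)/(2b+1)-o(1)}$.*

PROOF. Here $\rho_\lambda=n^{-\lambda/(2\lambda+1)}$ and $\Delta=n^{(b-a)/(2b+1)}$. For the upper bound take $h=(\ln n/n)^{1/(2\lambda+1)}$ in (25). For the lower bound, suppose that an estimator attains the rates up to powers of $\ln n$ and has degree at most $\Delta^{1-2\eta}$ along a sequence. Proposition 1 gives a fixed $\lambda\in(a,b)$ at which its maximum bias is at least $(1-o(1))n^c\rho_\lambda$. This is a contradiction. □

REMARK 3. The following are consequences of these results and their proofs.

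1. Adaptation over an interval needs a higher degree than adaptation over its endpoints. For $[a,b]=[1,2]$ the exponent of $n$ is $1/5$ in Theorem 4 and $2/15$ in (20).

2. Suppose that $g'(x)\ln x\to c\in(0,\infty)$, and consider estimators with risk $O(\rho_b^2)$ at the origin. For $a\le\lambda<b$, the least possible limiting ratio of maximum risk to minimax risk over $\mathcal F(\lambda,M)$ is $e^{2c\lambda}$. The lower bound is (26). The estimator of Proposition 2 attains it for all these classes at once, by (25) with $h=h_\lambda\ell\ln\ell$.

3. Suppose that each $w_\lambda$, $a\le\lambda\le b$, is concave near zero. Then Theorems 3 and 4 also hold for the smaller classes defined by $|f(x)-f(y)|\le Mw_\lambda(|x-y|)$. The upper bounds are inherited. For the lower bounds, concavity gives $|f_h(x)-f_h(y)|\le M\min\{w_\lambda(|x-y|),w_\lambda(h)\}$ for small $h$, so every function used above lies in the corresponding smaller class. The choice $g(x)=\ln x$ then gives the classes of Cai and Low (2003).
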